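# A Short Convergence Proof for the Newton Method with Periodic Hessian Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Lampariello and Sciandrone for the Shamanskii method with a cubic line search is given a direct proof. The hypotheses are the original ones: the iterates are bounded, all directions are of descent, and those computed with a new Hessian are gradient-related. A single quantity, the oscillation of the gradient on a small ball around the iterate, controls both the line search and the iterations that reuse the Hessian. No argument by contradiction and no extraction of convergent subsequences is needed. The accompanying superlinear rate, which assumes convergence to a stationary point with positive-definite Hessian and a condition of Dennis–Moré type, is derived from the Taylor formula alone.

**Key Words.** Unconstrained optimization, Shamanskii method, line search, global convergence, superlinear convergence.

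## 1. Introduction

This note concerns the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f:R^n\to R$ has a continuous gradient $g$ and, unless stated otherwise, a continuous Hessian $H$.

When $H$ is costly to form, the work of the Newton method can be reduced by keeping one Hessian for $p$ consecutive steps. This idea is due to Shamanskii (Ref. 1), and its local theory can be found in Ref. 2.

Lampariello and Sciandrone (Ref. 3) globalized the method by a backtracking line search that requires a decrease proportional to the cube of the step length. Their main theorem (Ref. 3, Proposition 2.3) concerns bounded sequences generated by descent directions that are gradient-related at every $p$th iteration. It asserts that the function values converge, that the steps and the normalized directional derivatives tend to zero, and that all limit points are stationary.

The line search approach was studied further in Ref. 4. Recent methods that reuse the Hessian (Refs. 5–6) have global complexity bounds, but they rely on regularized steps and their analysis does not cover the iteration of Ref. 3. The cubic acceptance rule also appears in Ref. 7, where it is applied to specific directions under a Lipschitz condition on $H$.

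In this paper, we prove the whole theorem of Ref. 3 by a short direct argument. The last rejected trial point and the next iterate lie in the same small ball around the current point. Hence one bound on the variation of $g$ in that ball handles both the line search and the reuse of the Hessian. This gives $g(x_k)\to0$, from which the two substantial assertions follow at once. We also give a self-contained proof of the superlinear convergence result (Ref. 3, Proposition 2.4) under its original hypotheses. Finally, we compare these proofs with the earlier ones and indicate the origin of their ingredients.

## 2. Convergence of the Stabilized Shamanskii Method

Fix an integer $p\ge1$ and let $K_N=\{0,p,2p,\ldots\}$. Norms are Euclidean, and we write $g_k=g(x_k)$. We study iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k^Td_k<0,\qquad k=0,1,\ldots. \tag{2}$$

In the method of Ref. 3,

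$$d_k=-D_kg_k,\qquad D_{ip+j}=\hat H(x_{ip})^{-1},\qquad j=0,\ldots,p-1, \tag{3}$$

where $\hat H(x_{ip})$ is the Hessian, possibly modified. The proofs do not depend on this particular choice of $D_k$.

Denote the step length and the slope by

$$s_k=\|x_{k+1}-x_k\|=\alpha_k\|d_k\|,\qquad t_k=|g_k^Td_k|/\|d_k\|.$$

As in Ref. 3, the directions with index in $K_N$ are subject to two conditions:

(a) $\|d_k\|\ge\sigma(t_k)$ for all $k\in K_N$, where $\sigma:R^+\to R^+$ is a forcing function; that is, for any sequence $\{\tau_i\}$ in $R^+$, $\sigma(\tau_i)\to0$ implies $\tau_i\to0$;

(b) if $t_k\to0$ along an infinite subset of $K_N$, then $g_k\to0$ along that subset.

The stepsize is given by the following procedure. Ref. 3 takes $\gamma<1/2$, a restriction that will not be needed.

**Line Search Algorithm (Algorithm LS)**

Data. $\gamma>0$, $\delta\in(0,1)$.

Step 0. Let $\alpha=1$.

Step 1. Return $\alpha_k=\alpha$ if

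$$f(x_k+\alpha d_k)\le f(x_k)-\gamma\alpha^3\|d_k\|^3. \tag{4}$$

Step 2. Otherwise, replace $\alpha$ by $\delta\alpha$ and repeat Step 1.

The procedure terminates because, as $\alpha\downarrow0$,

$$[f(x_k+\alpha d_k)-f(x_k)+\gamma\alpha^3\|d_k\|^3]/\alpha\to g_k^Td_k<0.$$

We can now prove the main theorem.

**Proposition 2.1.** Let $f$ be continuously differentiable, and let $\{x_k\}$ be generated by (2) and Algorithm LS. Suppose that (a) and (b) hold and that $\{x_k\}$ is bounded. Then:

(i) $\{f(x_k)\}$ converges;

(ii) $\|x_{k+1}-x_k\|\to0$;

(iii) $|g_k^Td_k|/\|d_k\|\to0$;

(iv) $g_k\to0$, and all limit points of $\{x_k\}$ are stationary.

**Proof.** By (4), $\gamma s_k^3\le f(x_k)-f(x_{k+1})$. Thus $\{f(x_k)\}$ is decreasing, and it is bounded because $\{x_k\}$ is. This gives (i) and (ii).

Let $B_k$ be the closed ball with center $x_k$ and radius $r_k=s_k/\delta$, and put

$$\epsilon_k=\max_{y\in B_k}\|g(y)-g_k\|.$$

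The radii tend to zero, so all the balls lie in one compact set, on which $g$ is uniformly continuous. Hence $\epsilon_k\to0$.

Let $k\in K_N$. If $\alpha_k=1$, then (a) reads $\sigma(t_k)\le s_k$. If $\alpha_k<1$, the step of length $r_k$ along $u_k=d_k/\|d_k\|$ was tried and rejected. By the mean-value theorem, for some $\xi_k\in B_k$,

$$-\gamma r_k^3<f(x_k+r_ku_k)-f(x_k)=r_k\,g(\xi_k)^Tu_k\le r_k(\epsilon_k-t_k).$$

Therefore, each $k\in K_N$ satisfies

$$\sigma(t_k)\le s_k\qquad\text{or}\qquad t_k\le\epsilon_k+\gamma r_k^2. \tag{5}$$

Both right-hand sides tend to zero and $\sigma$ is forcing, so $t_{ip}\to0$ as $i\to\infty$. By (b), $g_{ip}\to0$.

Since $x_{k+1}\in B_k$, we also have $\|g_{k+1}\|\le\|g_k\|+\epsilon_k$ for every $k$. Hence,

$$\max_{0\le j<p}\|g_{ip+j}\|\le\|g_{ip}\|+\epsilon_{ip}+\cdots+\epsilon_{ip+p-1}\to0. \tag{6}$$

Thus $g_k\to0$. Assertion (iii) follows from $t_k\le\|g_k\|$, and the rest of (iv) from the continuity of $g$. □

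For the convergence rate, we expand $f$ at the limit point and verify (4) directly.

**Proposition 2.2.** Let $f$ be twice continuously differentiable, and let $\{x_k\}$ be generated by (2) and Algorithm LS, with $d_k=-D_kg_k$. Suppose that $x_k\to x^*$, that $g(x^*)=0$, that $H^*=H(x^*)$ is positive definite, and that

$$\|(D_k-(H^*)^{-1})g_k\|/\|g_k\|\to0. \tag{7}$$

Then $\alpha_k=1$ for all large $k$, and $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.

**Proof.** Let $e_k=x_k-x^*$, which is nonzero because $g_k\ne0$. Since $g_k=H^*e_k+o(\|e_k\|)$, condition (7) gives

$$d_k=-(H^*)^{-1}g_k+o(\|g_k\|)=-e_k+o(\|e_k\|). \tag{8}$$

Apply the expansion

$$f(x^*+v)=f(x^*)+\tfrac12v^TH^*v+o(\|v\|^2)$$

with $v=e_k$ and with $v=e_k+d_k=o(\|e_k\|)$. As $\|d_k\|^3=O(\|e_k\|^3)$, we obtain

$$f(x_k)-f(x_k+d_k)-\gamma\|d_k\|^3=\tfrac12e_k^TH^*e_k+o(\|e_k\|^2).$$

For large $k$, the right-hand side is positive because $H^*$ is positive definite. Then (4) holds with $\alpha=1$, so $\alpha_k=1$ and $e_{k+1}=e_k+d_k=o(\|e_k\|)$. □

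We note that Proposition 2.1 requires only descent outside $K_N$. It therefore allows additional Hessian evaluations between multiples of $p$, such as those made by the adaptive algorithm in Section 3 of Ref. 3. Moreover, the boundedness of $\{x_k\}$ served only to bound $f(x_k)$ from below and to obtain $\epsilon_k\to0$. The same proof thus applies to unbounded sequences, provided that $f$ is bounded below and $g$ is uniformly continuous on $R^n$.

## 3. Comparison with Earlier Proofs

The comparison is with Ref. 3, which contains the simplest earlier proof known to us. The text of Ref. 4 was not available to us, and we make no claim about its arguments.

**3.1. Global Convergence.** In Ref. 3, assertion (iii) is proved first, by contradiction, using a subsequence along which both the iterates and the normalized directions converge. An auxiliary proposition, also proved by contradiction, shifts a convergent subsequence into $K_N$. It is invoked once within the proof of (iii) and again to deduce (iv).

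Here the order is reversed, so that (iii) reduces to the Cauchy–Schwarz inequality. Rejected steps outside $K_N$ are never examined, and no limit direction is constructed. The auxiliary proposition gives way to the single line (6).

The alternative (5) also avoids a delicate step. Ref. 3 infers from $\alpha_k\|d_k\|\to0$ that $\alpha_k\to0$ or $\|d_k\|\to0$. This does not follow for the whole sequence, since the two factors may be small at different indices. The step can be repaired by a further shift into $K_N$ and a further extraction. No such repair is needed for (5), which holds index by index.

The individual tools are classical. Drawing information from the last rejected trial belongs to the standard analysis of the Armijo rule (Ref. 8) and is used in Ref. 3. Forcing functions are combined with uniform continuity of the gradient in Chapter 14 of Ref. 2. Separating unit steps from reduced steps is customary in complexity analysis, for example in Ref. 7. The idea that vanishing steps bridge the gaps between Hessian evaluations is that of Ref. 3. Our contribution is to arrange these tools around the one quantity $\epsilon_k$.

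**3.2. Superlinear Convergence.** The proof in Ref. 3 compares (4) with the Armijo rule and then cites Proposition 1.15 of Ref. 9 for the unit stepsize and the rate. The comparison tacitly uses a lower bound on the smallest eigenvalue of $D_k^{-1}$. The proof of Proposition 2.2 needs neither the cited result, nor the eigenvalue bound, nor the restriction $\gamma<1/2$.

Relation (8) is the usual consequence of a condition of Dennis–Moré type (Ref. 10). The acceptance of such directions by the Armijo rule is studied in Ref. 11. The device of comparing both function values with $f(x^*)$ has been used for other line searches, for example in Ref. 12.

## 4. Conclusions

Under the hypotheses of Lampariello and Sciandrone, global convergence follows from the two elementary estimates (5) and (6), and the superlinear rate from Taylor expansions at the limit point. The proofs also show the role of the cubic term in the line search. It forces the steps to zero, while remaining negligible against the quadratic decrease of $f$ near a minimizer with positive-definite Hessian.

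## References

1. Shamanskii, V. E., *A Modification of Newton's Method*, Ukrainian Mathematical Journal, Vol. 19, pp. 118–122, 1967.
2. Ortega, J. M., and Rheinboldt, W. C., *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, NY, 1970.
3. Lampariello, F., and Sciandrone, M., *Global Convergence Technique for the Newton Method with Periodic Hessian Evaluation*, Journal of Optimization Theory and Applications, Vol. 111, pp. 341–358, 2001.
4. Wang, C. Y., Chen, Y. Y., and Du, S. Q., *Further Insight into the Shamanskii Modification of Newton Method*, Applied Mathematics and Computation, Vol. 180, pp. 46–52, 2006.
5. Doikov, N., Chayti, E. M., and Jaggi, M., *Second-Order Optimization with Lazy Hessians*, Proceedings of the 40th International Conference on Machine Learning, PMLR, Vol. 202, 2023.
6. Alphonse, A., Dvurechensky, P., and Sirotenko, C., *Skip the Hessian, Keep the Rates: Globalized Semismooth Newton with Lazy Hessian Updates*, Preprint arXiv:2602.08069, 2026.
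7. Royer, C. W., and Wright, S. J., *Complexity Analysis of Second-Order Line-Search Algorithms for Smooth Nonconvex Optimization*, SIAM Journal on Optimization, Vol. 28, pp. 1448–1477, 2018.
8. Armijo, L., *Minimization of Functions Having Lipschitz Continuous First Partial Derivatives*, Pacific Journal of Mathematics, Vol. 16, pp. 1–3, 1966.
9. Bertsekas, D. P., *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, NY, 1982.
10. Dennis, J. E., and Moré, J. J., *A Characterization of Superlinear Convergence and Its Application to Quasi-Newton Methods*, Mathematics of Computation, Vol. 28, pp. 549–560, 1974.
11. Facchinei, F., *Minimization of SC¹ Functions and the Maratos Effect*, Operations Research Letters, Vol. 17, pp. 131–137, 1995.
12. Themelis, A., Stella, L., and Patrinos, P., *Forward-Backward Envelope for the Sum of Two Nonconvex Functions: Further Properties and Nonmonotone Linesearch Algorithms*, SIAM Journal on Optimization, Vol. 28, pp. 2274–2303, 2018.
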